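\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newproof{proof}{Proof}
\newtheorem{mydef}{Definition}
\newtheorem{exam}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eb}{\overline{\mathcal{E}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Characterization of fields of values\\ with dilations of bounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every matrix with field of values in the unit disk is a compression of a direct
sum of $2\times2$ half-radial matrices. We determine all compact convex sets
$K\subset\CC$ with nonempty interior which admit a theorem of this kind, that is,
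for which every matrix with field of values in $K$ is a compression of a direct
sum of matrices of bounded order with fields of values in $K$. There are exactly
three families: the fields of values of matrices $A$ such that
$\mathrm{span}\{I,A,A^*\}$ contains a Hermitian matrix of rank one, the fields of
values of $3\times3$ matrices, and the sets bounded by arcs of an inscribed
ellipse and at most four segments touching it. Sufficiency for the first family
is due to Li and Poon. We prove it for the other two, and show, with no
regularity assumption on $K$, that nothing else occurs. In particular, if any
bounded order suffices for a strictly convex set, then order three does.
\end{abstract}

\end{frontmatter}

\section{Introduction}

For $A\in\CC^{n\times n}$ let $W(A)=\{v^*Av:\|v\|=1\}$ be the \emph{field of
values} and $r(A)=\max\{|\zeta|:\zeta\in W(A)\}$ the \emph{numerical radius}.
Hn\v{e}tynkov\'a and Tich\'y \cite{HT} call a nonzero matrix \emph{half-radial}
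if it attains the bound $\|A\|\le2r(A)$. They show that these are the matrices
unitarily similar to
\[
(\|A\|I_m\otimes J)\oplus B,\qquad
J=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad \|B\|<\|A\|,\quad r(B)\le\tfrac12\|A\|.
\]
The role of $J$ is explained by a theorem of Ando \cite{An} and Arveson
\cite{Ar}: every $B$ with $W(B)$ in the unit disk is a compression of a direct
sum of copies of $2J$. One $2\times2$ matrix is therefore the worst case, not
only for $\|B\|$, but for all the norms
\begin{equation}\label{eq:norm}
\|C_0\otimes I+C_1\otimes B\|,\qquad C_0,C_1\in\CC^{k\times k},\quad k\ge1.
\end{equation}

The paper \cite{HT} closes by asking about other restrictions on the field of
values, such as $0\notin W(B)$. For $\|B\|$ alone the worst case always has order
two, since one can compress $B$ to a pair of maximum singular vectors; see
\cite{LW} for sectors. We ask for which sets the structure behind the bound
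survives.

\begin{mydef}
Let $K\subset\CC$ be compact and convex. A matrix $A$ is admissible if
$W(A)\subseteq K$. The dilation order $\nu(K)$ is the least $N$ such that every
admissible matrix is a compression of a finite direct sum of admissible matrices
of order at most $N$. If there is no such $N$, then $\nu(K)=\infty$.
\end{mydef}

If $\nu(K)\le N$, the maximum of \eqref{eq:norm} over admissible matrices of all
orders is attained in order $N$. Equivalently to the definition, the largest
matrix convex set over $K$ is generated by its $N$th level; see \cite{PP,DN} for
the general theory of such conditions.

Earlier work deals mostly with dilations to copies of a \emph{single} matrix.
These exist for triangles (Mirman; see \cite{Na}), and for ellipses and convex
hulls of an ellipse and a point \cite{CL1,CL2}. Li and Poon
\cite[Theorems 2.2 and 3.5]{LP} covered all these cases by proving that
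$W(B)\subseteq W(A)$ implies that $B$ dilates to $A\otimes I$ whenever
$\mathrm{span}\{I,A,A^*\}$ contains a Hermitian matrix of rank one. This
implication fails for general $3\times3$ matrices \cite{CL1}, and no single
matrix serves for a polygon other than a triangle \cite{FNT}. Such negative
results do not decide whether $\nu(K)$ is finite. The square has $\nu=2$, because
two Hermitian contractions dilate to two Hermitian unitaries; cf.\
\cite[Section 7.1]{EHKM}.

Here we classify all sets with nonempty interior and finite dilation order, and
compute that order (Theorem~\ref{thm:main}). Besides the sets of Li and Poon, the
list contains the field of values of \emph{every} $3\times3$ matrix and one family
circumscribed about ellipses. The main task is to exclude all other convex sets,
whose boundaries are not assumed to be smooth or algebraic.

Section~\ref{sec:pre} collects the tools. Sections~\ref{sec:suf} and
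\ref{sec:nec} treat sufficiency and necessity, and the latter ends with the
classification. Consequences and conclusions follow in
Sections~\ref{sec:cons} and \ref{sec:concl}.

\section{Preliminaries}\label{sec:pre}

After a translation, $0$ is an interior point of $K$. We write $A\simeq B$ for
unitary similarity. A matrix is \emph{irreducible} if it has no nontrivial
reducing subspace. A \emph{pencil} is a matrix function
$M(x)=x_0M_0+x_1M_1+x_2M_2$. Put
\[
L_A(x)=x_0I+x_1\re A+x_2\im A,\qquad
C=\{x\in\RR^3:L_z(x)\ge0\text{ for all }z\in K\}.
\]
A Hermitian pencil is \emph{positive} if it is positive semidefinite on $C$, or
equivalently on $\partial C$. Thus $A$ is admissible if and only if $L_A$ is
positive. Since $(1,0,0)$ is interior to $C$, every positive pencil $M$ equals
$V^*L_AV$ for an admissible $A$ of order $\operatorname{rank}M_0$.

For a compact set $\mathcal S$ of admissible matrices of bounded order, let
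$\cone(\mathcal S)$ consist of the finite sums $\sum_jV_j^*L_{B_j}V_j$ with
$B_j\in\mathcal S$. By Carath\'eodory's theorem, in each order a bounded number
of terms suffices and this cone is closed. If $\mathcal K_N$ is the set of
admissible $N\times N$ matrices, then $\nu(K)\le N$ means that
$\cone(\mathcal K_N)$ contains all positive pencils.

We view $\partial C$ as a convex curve in the projective plane, with points
$x=(h(\theta),-\cos\theta,-\sin\theta)$, where
$h(\theta)=\max_{z\in K}\re(e^{-\ii\theta}z)$. At such a point
\[
L_A(x)=h(\theta)I-H_A(\theta),\qquad H_A(\theta)=\re(e^{-\ii\theta}A).
\]
A \emph{vertex} is a point where $h$ is not differentiable; it corresponds to a
segment of $\partial K$. An \emph{edge} is a maximal segment of $\partial C$; it
lies on the line $L_z=0$ for a corner $z$ of $K$. A \emph{contact} of an admissible
$A$ is a pair $(x,v)$ with $x\in\partial C$, $v\ne0$ and $L_A(x)v=0$.

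\begin{lem}\label{lem:pert}
Let $A$ be admissible, and let $X$ be a continuous Hermitian matrix function on
$\partial C$ with $v^*X(x)v\ge0$ at all contacts. Then
$L_A+\varepsilon X\ge-o(\varepsilon)I$ on $\partial C$ as
$\varepsilon\downarrow0$.
\end{lem}

\begin{proof}
Otherwise $v_k^*(L_A+\varepsilon_kX)(x_k)v_k\le-c\varepsilon_k$ for some $c>0$,
unit vectors $v_k$ and $\varepsilon_k\to0$. A limit point of $(x_k,v_k)$ is a
contact with $v^*X(x)v\le-c$. \qed
\end{proof}

The \emph{Kippenhahn polynomial} $F_A=\det L_A$ determines $W(A)$. Its irreducible
factors, normalized at $(1,0,0)$, are real, and by the Helton--Vinnikov theorem
\cite{HV} each of them is again a Kippenhahn polynomial. By Rellich's theorem,
the eigenvalues and orthonormal eigenvectors of $H_A(\theta)$ can be chosen
analytic in $\theta$. We call them \emph{branches}. For real $x$, the number
$m_A(x)=\dim\ker L_A(x)$ counts the branches through $x$ and is the multiplicity
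of $x$ on the curve $F_A=0$.

A branch of $A$ and a branch of $B$ through the same real projective point either
\emph{coincide}, meaning that the eigenvalues agree for nearby $\theta$, or form a
\emph{crossing}. A crossing is \emph{transversal} if the derivatives of the
eigenvalues differ. Let $\chi(A,B)$ be the number of crossings.

For $A,B$ of orders $n,k$ consider the operators
\[
\Delta(y)=y_1\Delta_1+y_2\Delta_2:\ Y\mapsto L_A(0,y)Y-YL_B(0,y)
\quad\text{on }\CC^{n\times k}.
\]
The right minimal indices $e_1,\dots,e_d$ of $\Delta$ \cite[Chapter XII]{Ga} will be
called the \emph{indices} of $(A,B)$. Here $d$ is the number of coinciding pairs of
branches at a given $\theta$. The number of zero indices is the dimension of the
space of \emph{intertwiners}, that is, of constant $Y$ with $L_AY=YL_B$. Put
\[
Z=\{(Y_1,Y_2):\Delta_1Y_1+\Delta_2Y_2=0\}.
\]
Two branches through $x$, with eigenvectors $w$ for $A$ and $v$ for $B$, give the
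element $(x_1wv^*,x_2wv^*)$ of $Z$. Let $Z_0$ be the span of the elements given by
coinciding pairs.

\begin{lem}\label{lem:kron}
\begin{enumerate}
\item[(a)] $\dim Z_0=\sum_i(e_i+2)$, and the elements given by crossings are
linearly independent modulo $Z_0$.
\item[(b)] $nk\ge\sum_i(2e_i+1)+\chi(A,B)$.
\item[(c)] Let $A,B$ be admissible, and let the pairs of branches through points
of $\partial C$ span $Z$. Then all $e_i\le1$, equality holds in (b), all crossings
are transversal and lie at vertices, and the coinciding pairs on $\partial C$
span $Z_0$.
\end{enumerate}
\end{lem}

\begin{proof}
As $\Delta(y)$ is Hermitian for real $y$, its left and right minimal indices
agree. Its Kronecker form gives $nk=\sum(2e_i+1)+\rho$, where $\rho$ is the size
of the regular part. In analytic eigenbases, $\Delta$ is diagonal with the
differences of eigenvalues as entries. So the real Jordan blocks correspond to
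the crossings, their sizes are the orders of vanishing of these differences, and
(b) follows.

The space $Z$ splits according to the Kronecker blocks. A right singular block
contributes dimension $e+2$, a left one $\max(e-1,0)$, and a Jordan block its
size. The right blocks make up $Z_0$. Modulo $Z_0$, the crossings give a basis of
the eigenvectors of the real Jordan blocks. This proves (a).

In (c), the number of crossings on $\partial C$ is at least
$\dim Z/Z_0=\rho+\sum\max(e_i-1,0)\ge\chi(A,B)$, so all these numbers are equal.
Since $h$ majorizes both branches, a transversal crossing on $\partial C$ is at a
vertex. The last claim follows from (a). \qed
\end{proof}

We use B\'ezout's theorem, the genus formula and the Riemann--Roch theorem, and
the fact that vector bundles on $\mathbb P^1$ are sums of line bundles. We also
need the following results of Atiyah \cite{At}. \emph{On a curve of genus one, the
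endomorphisms of an indecomposable bundle of rank $\rho$ and degree $\delta$ form
a space of dimension $\gcd(\rho,\delta)$. If $\delta>0$, its space of sections
has dimension $\delta$. If $\delta=0$, it has a nonzero section after tensoring
with some line bundle of degree zero.} The study of Hermitian pencils through
their kernel bundles follows Vinnikov \cite{Vi}.

\section{Sufficient conditions for finite dilation order}\label{sec:suf}

\begin{lem}\label{lem:suf}
\begin{enumerate}
\item[(a)] If $K=W(A)$ with $A\in\CC^{3\times3}$, then $\nu(K)\le3$.
\item[(b)] If $\partial K$ consists of arcs of an ellipse contained in $K$ and of at
most four segments, each touching this ellipse, then $\nu(K)\le2$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a), if $F_A$ is reducible, then $K$ is the convex hull of a point and a
possibly degenerate ellipse, so (b) applies. If $F_A$ is irreducible and singular,
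its unique singular point $x$ is real and $L_A(x)$ has rank one, so \cite{LP}
applies. Triangles have $\nu=1$. In the remaining cases $C$ is generated by a
closed set $T$ of real points of a smooth plane curve $\Gamma$. Either $\Gamma$ is
a cubic and $T$ is its oval, or $\Gamma$ is a conic and $T$ has at least four
points and at most four boundary points.

Let $M$ span an extreme ray of the cone of positive $k\times k$ pencils. We may
assume $M_0>0$. Dividing the trivial bundle $\OO^k$ on $\Gamma$ by the generic
kernel of $M$ gives a bundle $G$, of rank $\rho$ say, and an injection
$\CC^k\to H^0(G)$ whose image spans the generic fibre. The pencil $M$ is the
pull-back of a generically nondegenerate Hermitian form $s$ on $G$ with values in
$\OO(1)$. Near a real point, diagonalize $s$ by Rellich's theorem. If a diagonal
entry vanishes to order at least two, enlarge $G$ by dividing that frame vector
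by the local coordinate. In the end all these orders are at most one on $T$, and
positivity makes $s$ definite in the interior of $T$. Let $a_p=\dim\ker s(p)$ for
$p\in T$. The number of zeros of $\det s$ is
\[
\delta=\rho\deg\Gamma-2\deg G\ \ge\ \sum_pa_p .
\]

A Hermitian form $s'$ with $s'(p)\ker s(p)=0$ at the boundary points of $T$
satisfies $\pm s'\le cs$ on $T$ for some $c$. It pulls back to a pencil, because
the sections of $\OO(1)$ are linear forms. By extremality $s'$ is a multiple of
$s$. Hence the sesquilinear forms annihilating these kernels on both sides form a
space of dimension one. With $g$ the genus of $\Gamma$, Riemann--Roch gives
\begin{equation}\label{eq:rr}
1\ \ge\ \rho^2(1-g)+\rho\delta-\sum_pa_p(2\rho-a_p).
\end{equation}
If $\rho=1$, then $\deg G\le1$ and $k\le2$. Let $\rho\ge2$.

For the cubic, \eqref{eq:rr} gives $\delta=0$, so $2\deg G=3\rho$. Composing $s$
with endomorphisms of $G$ shows that they are all scalar. By Atiyah's results
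$\rho=2$, $\deg G=3$ and $k\le\dim H^0(G)=3$.

For the conic, choose $p_1,\dots,p_4\in T$ in cyclic order, including all boundary
points. The right side of \eqref{eq:rr} equals
$\rho(\delta-\sum a_{p_j})+\sum(a_{p_j}-\rho/2)^2$, whence $\delta=\sum a_{p_j}$.
The bundle $G$ is a sum of line bundles of nonnegative degree. So $s$ pulls back
to a positive pencil $\widetilde M$ on $H^0(G)$, of order
$\tilde k=\rho+\deg G$ and with no common kernel, of which $M$ is a restriction.
Moreover,
\[
\sum_j\dim\ker\widetilde M(p_j)=4\deg G+\delta=2\tilde k .
\]
Scale the $p_j$ so that $p_1+p_3=p_2+p_4=q$, and apply a congruence to make
$\widetilde M(q)=I$. Kernels at opposite points are independent, hence
complementary. Thus $\widetilde M(p_1)$ and $\widetilde M(p_2)$ are orthogonal
projections. Two projections split simultaneously into blocks of order at most
two \cite{Ha}, and therefore so does $\widetilde M$. \qed
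\end{proof}

\section{Necessary conditions for finite dilation order}\label{sec:nec}

Until Theorem~\ref{thm:main} we assume $\nu(K)<\infty$. We single out the matrices
which cannot be dilated further, take a largest one, and show that its
Kippenhahn curve has genus at most one and determines $K$ up to corners.

\subsection{Tight matrices}

\begin{mydef}
An admissible $n\times n$ matrix is tight if the vectors $(x_1v,x_2v)$, taken over
its contacts $(x,v)$, span $\CC^{2n}$. The set of irreducible tight matrices is
denoted by $\E$, and its closure by $\Eb$.
\end{mydef}

The tight scalars are the corners of $K$, and $2J$ is tight for the unit disk.
Tightness is a quantitative version of maximality in the sense of Arveson;
cf.\ \cite{EHKM}. Indeed, fix finitely many spanning contacts $(x^i,v_i)$ of a
tight $A$. For admissible $B$ and any $V$, the pencil $L_BV-VL_A$ has no $x_0$
term, and at $x^i$ it maps $v_i$ to $L_B(x^i)Vv_i$. Hence
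\begin{equation}\label{eq:tight}
\|L_BV-VL_A\|^2\le c\sum_iv_i^*V^*L_B(x^i)Vv_i ,
\end{equation}
with $c$ independent of $B$ and $V$. If $L_A=\sum V_j^*L_{B_j}V_j$, all $V_j$ are
therefore intertwiners. So members of $\E$ have order at most $\nu(K)$.

\begin{lem}\label{lem:supply}
Every positive pencil belongs to $\cone(\Eb)$. In particular, $\mu:=\nu(K)$ is the
largest order of a member of $\E$.
\end{lem}

\begin{proof}
If not, there is $m\ge1$ such that $\cone(\Eb\cup\mathcal K_m)$ contains all
positive pencils, while $\mathcal H=\cone(\Eb\cup\mathcal K_{m-1})$ misses one of
order $m$. Consider the compact convex set of positive $m\times m$ pencils with
$\operatorname{tr}M_0=1$. As in Straszewicz's theorem, the point of this set
farthest from a suitable distant point lies outside $\mathcal H$. After a
congruence it is $L_A$, with $A$ irreducible and not tight. The farthest point
property gives linear functionals $\varphi$ and $\tau$, with $\varphi(L_A)=0$ and
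$\tau(M)$ comparable to $\operatorname{tr}M_0$, such that
\[
\|M-\tau(M)L_A\|^2\le\tau(M)\varphi(M)\qquad\text{for all positive }M.
\]

Take a nonzero column $\beta(x)=x_1b_1+x_2b_2$ with $v^*\beta(x)=0$ at all
contacts. Lemma~\ref{lem:pert}, applied to $-\beta\beta^*/x_0$, gives
$0<\delta=o(\varepsilon^2)$ for which the following pencil is positive, and hence
has a decomposition
\[
\begin{bmatrix}L_A+\delta x_0I&\varepsilon\beta\\ \varepsilon\beta^*&x_0\end{bmatrix}
=\sum_j[P_j,q_j]^*L_{B_j}[P_j,q_j],\qquad B_j\in\Eb\cup\mathcal K_m .
\]
Put $M^j=P_j^*L_{B_j}P_j$ and $\tau_j=\tau(M^j)$. Then $\|q_j\|\le1$ and
$\|M^j-\tau_jL_A\|^2=O(\tau_j\delta)$. Along a subsequence, for each $j$ either
$\tau_j=O(\delta)$ or $\delta/\tau_j\to0$. In the first case
$P_j=O(\sqrt\delta)$. In the second $M^j/\tau_j\to L_A\notin\mathcal H$, so
eventually $B_j\in\mathcal K_m$ and $P_j^{-1}=O(\tau_j^{-1/2})$. Then
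\[
P_j^*L_{B_j}q_j=M^jP_j^{-1}q_j=\tau_jL_AP_j^{-1}q_j+O(\sqrt\delta).
\]
Thus $\varepsilon\beta=L_Au_\varepsilon+o(\varepsilon)$ for some vectors
$u_\varepsilon$. The $x_0$ term gives $u_\varepsilon=o(\varepsilon)$, so $\beta=0$,
a contradiction. \qed
\end{proof}

\begin{lem}\label{lem:key}
Let $A\in\E$ have order $\mu$, let $B\in\E$ have order $k$, and let
$B\not\simeq A$. Then the conclusions of Lemma~\ref{lem:kron}(c) hold, and
\begin{equation}\label{eq:key}
\mu k=3d+\chi(A,B).
\end{equation}
In particular, if $F_A$ and $F_B$ are coprime, then all their common zeros in the
complex projective plane are vertices.
\end{lem}

\begin{proof}
Let $X=x_1X_1+x_2X_2$ satisfy $w^*X(x)v=0$ whenever $(x,w)$ and $(x,v)$ are
contacts of $A$ and $B$. By Lemmas~\ref{lem:pert} and \ref{lem:supply}, for some
$\delta=o(\varepsilon)$,
\[
\begin{bmatrix}L_A&\varepsilon X\\ \varepsilon X^*&L_B\end{bmatrix}+\delta x_0I
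=\sum_j[P_j,Q_j]^*L_{B_j}[P_j,Q_j],\qquad B_j\in\Eb .
\]
By \eqref{eq:tight}, both $L_{B_j}P_j-P_jL_A$ and $L_{B_j}Q_j-Q_jL_B$ are
$O(\sqrt\delta)$. Pass to a subsequence with $B_j\to B_j^0$. Since $B_j^0$ has order
at most $\mu$, it cannot have both $A$ and $B$ as direct summands. If $A$ is not a
summand, the map $P\mapsto L_{B_j^0}P-PL_A$ is injective. Then
$P_j=O(\sqrt\delta)$ and $P_j^*L_{B_j}Q_j=P_j^*Q_jL_B+O(\delta)$. If $B$ is not a
summand, we get $P_j^*L_{B_j}Q_j=L_AP_j^*Q_j+O(\delta)$ in the same way.

Hence $X$ lies in the closed subspace $\{L_AY+Y'L_B\}$. The $x_0$ term gives
$Y'=-Y$, so $(X_1,X_2)=(\Delta_1Y,\Delta_2Y)$ is orthogonal to $Z$. This proves the
hypothesis of Lemma~\ref{lem:kron}(c). There are no intertwiners, so all indices
equal one and \eqref{eq:key} follows. The last claim is B\'ezout's theorem with
$d=0$. \qed
\end{proof}

\subsection{Algebraic structure of the largest tight matrices}

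Let $F_A$ have no repeated factor. Denote by $\Gamma$ the normalization of the
curve $F_A=0$ and by $x(t)$ the image of $t\in\Gamma$. Let $v(t)$ be the kernel
vector of $L_A(x(t))$, written with holomorphic entries without common zeros. The
real points of $\Gamma$ correspond to the branches. We define three types of
irreducible $n\times n$ matrices with such an $F_A$.
\begin{itemize}
\item[(R)] $\Gamma=\mathbb P^1$, and the entries of $v$ are a basis of the
polynomials of degree at most $n-1$.
\item[(E)] $\Gamma$ is connected of genus one, and the entries of $v$ are a basis
of the sections of a line bundle of degree $n$.
\item[(D)] $F_A=f_1f_2$, where the $f_i$ define rational curves of degrees $n_i$
with only real singular points. These curves have exactly two nonreal common
points. On the component $\Gamma_i$ the vector $v$ has degree $n_i$, and at both
nonreal common points its two values are proportional.
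\end{itemize}

Commuting pencils built from rank-one perturbations, as in the next proof, appear
in \cite{OWY}. The flow in its second part is a Lax flow of the kind studied in
\cite{AvM}.

\begin{lem}\label{lem:dich}
Let $A$ be irreducible of order $n\ge2$. If all indices of $(A,A)$ are at most
one, then $A$ is of type (R). Otherwise there are matrices $A'\not\simeq A$
arbitrarily close to $A$ with $F_{A'}=F_A$.
\end{lem}

\begin{proof}
Let all indices be at most one. Take an eigenvector $b$ of $H_A(\theta_0)$, where
$\theta_0$ carries no crossing. Then $bb^*$ is the value at $\theta_0$ of a
Hermitian pencil in $(\cos\theta,\sin\theta)$ commuting with $H_A(\theta)$. In an
affine parameter $u$ we obtain commuting pencils $H(u)$ and $Y(u)=Y_0+ubb^*$. On
the Krylov space of $Y_0$ and $b$, the eigenvalues of $Y(u)$ are simple and
strictly increasing. On its complement they are constant. So this space is
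invariant under $H(u)$ for generic $u$, and equals $\CC^n$.

Consequently the entries of $v(t)=\operatorname{adj}(tI-Y_0)b$ are a basis of the
polynomials of degree less than $n$. These vectors are the eigenvectors of
$Y(u)$, hence of $H(u)$, and they yield a rational parametrization $x(t)$ of the
whole curve $F_A=0$. By L\"uroth's theorem, $x(t)$ is a birational function of some
$\phi=\phi_0/\phi_1$, of degree $r$ say, with $r\mid n$. The polynomials
$t^i\phi_0^j\phi_1^{n/r-1-j}$, $0\le i<r$, $0\le j<n/r$, are linearly independent.
So in suitable coordinates $v(t)=a(t)\otimes c(\phi(t))$, and the generic
eigenspaces of $H(u)$ are $\CC^r\otimes c(\phi)$. Then $\CC^{r\times r}\otimes I$
commutes with every $H(u)$, and $r=1$.

Now let some index be at least two. Let $Y(\theta)$ be a Hermitian trigonometric
polynomial commuting with $H=H_A$, let $S$ be its coefficient of highest
frequency, and put $P=e^{2\ii\theta}S-e^{-2\ii\theta}S^*$. Evolve $Y$ by
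$\dot Y=[P,Y]$, which does not raise its degree. Evolve $H$ by $\dot H=[P,H]$ with
the terms in $e^{\pm3\ii\theta}$ omitted. The omitted coefficients are the extreme
coefficients of $[Y,H]$. So $[Y,H]$ solves a homogeneous linear differential
equation and remains zero. Thus $\dot H=[P,H]$ holds exactly, and $F_A$ is
conserved.

It remains to choose $Y$ so that the flow is not tangent to the unitary orbit of
$A$. Tangency means that $P-Q$ commutes with $H$ for some constant $Q$. With
$y=(\cos\theta,\sin\theta)$, the extreme coefficients of a form in $y$ are its
values at $y_\pm=(1,\mp\ii)/2$. Let $Y_1(y),\dots,Y_d(y)$ be a minimal homogeneous
basis of $\ker\Delta$, with $e_1\ge2$; its values are independent at every
$y\ne0$. Multiplying $Y_1$ by a linear form vanishing at $y_-$ and adding the
adjoint, we can obtain both $S=Y_1(y_+)$ and $S=\ii Y_1(y_+)$. If both flows were
tangent, a combination of the two functions $P-Q$ would be a quadratic form
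$\sum p_iY_i$ equal to $Y_1(y_+)$ at $y_+$ and to zero at $y_-$. This is impossible,
as $p_1$ is constant. \qed
\end{proof}

\begin{lem}\label{lem:types}
Every $A\in\E$ of order $\mu\ge2$ is of type (R), (E) or (D). In the last two
cases there is $A'\in\E$ with $A'\not\simeq A$ and $F_{A'}=F_A$, and all crossings
of $A$ with itself are transversal and lie at vertices. Moreover, on a component
of $\Gamma$ of degree $n$,
\begin{equation}\label{eq:cross}
\sum_{t\ \mathrm{real}}\bigl(m_A(x(t))-1\bigr)=n\mu-3n .
\end{equation}
\end{lem}

\begin{proof}
Suppose that $A$ is not of type (R), and take $A'$ from Lemma~\ref{lem:dich}. Its
kernels have the same dimensions as those of $A$, so $A'\in\E$ when it is close
enough to $A$. Lemma~\ref{lem:key} for $(A,A')$ gives the claim on crossings.

\emph{Components.} Write $F_A=\prod f_i^{r_i}$ with distinct irreducible
$f_i=F_{A_i}$ of degrees $n_i$, and put
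\[
c_{ij}=n_in_j-\chi(A_i,A_j)-3n_i\delta_{ij}.
\]
For $i\ne j$ this is the even number of nonreal intersections, counted with
multiplicity. By the genus formula $c_{ii}=2(g_i+\eta_i)-2$, where $g_i$ is the
genus and the contribution $\eta_i$ of the nonreal singular points is even.
Equation \eqref{eq:key} says that $\sum r_ir_jc_{ij}=0$. If there is only one
factor, we get $g_1=1$.

Let there be several factors. The pair $(A,A_i)$ has no intertwiners, so
Lemma~\ref{lem:kron}(b) gives $\sum_jr_jc_{ij}\ge0$. Hence all these sums vanish.
The graph joining $i$ and $j$ when $c_{ij}>0$ is connected. Otherwise, the spectral
projection of $L_A(0,y)$ belonging to one part would be a rational function on
$\mathbb P^1$ with neither real nor nonreal poles, hence a constant projection
reducing $A$. Now
\[
2r_i\ge-r_ic_{ii}=\sum_{j\ne i}r_jc_{ij}\ge2\sum_{j\text{ joined to }i}r_j .
\]
This forces two factors, with $r_1=r_2$, $c_{12}=2$ and $c_{11}=c_{22}=-2$.

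\emph{Multiplicity.} In both cases $F_A=f^r$, with $f$ of degree $k$ and without
repeated factors, and $\sum_jc_{ij}=0$. The matrix $R=fL_A^{-1}$ is polynomial of
degree $k-1$, since Hermitian matrices are diagonalizable. On the normalization of
$f_i=0$, its columns lie in the kernel bundle $N_i$, of rank $r$, and its rows lie
in the conjugate bundle. On a real branch $\lambda_a$ it equals
$\pm\prod_{b\ne a}(\lambda_a-\lambda_b)$ times the eigenprojection, the product
being over the other branches of $f$. Viewed as an $r\times r$ matrix, it thus
has a determinant with $r(n_ik-3n_i)$ real zeros, out of
$2\deg N_i+rn_i(k-1)$ zeros in all. Therefore $\deg N_i\ge-rn_i$, with equality
only if $R$ has rank $r$ at all nonreal points.

Observe that if nonzero kernel vector functions on some components span a space
of dimension at most the total degree of these components, then that space is
$\CC^\mu$. Indeed, for generic $\theta$ it is spanned by eigenvectors of
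$H_A(\theta)$, so it reduces $A$.

For one factor, Atiyah's results give a nonzero map into $N_1$ from a line bundle
of degree $-k$. Its values span at most $k$ dimensions. Hence $r=1$, and $A$ is of
type (E). For two factors, the observation excludes summands of $N_i$ of degree
greater than $-n_i$. So $N_i\cong\OO(-n_i)^r$, and at each nonreal common point
the fibres of $N_1$ and $N_2$ both equal the range of $R$. This gives two
isomorphisms between the $r$-dimensional spaces of kernel vectors of degrees $n_1$
and $n_2$. An eigenvector of their quotient yields kernel vectors $v_1,v_2$ which
are proportional at both points. Each $v_i$ spans $n_i+1$ dimensions, so its values
at the two points are independent. Together they span at most $n_1+n_2$
dimensions. Hence $r=1$, and $A$ is of type (D). Finally, \eqref{eq:cross} restates
$\sum_jc_{ij}=0$. \qed
\end{proof}

In case (D) we have $\chi(A_i,A_i)=(n_i-1)(n_i-2)$. So for $n_i\ge2$ the matrix
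$A_i$ is of type (R), by Lemmas~\ref{lem:kron}(b) and \ref{lem:dich}.

Let a matrix of order $n$ be of one of the three types. For a Hermitian pencil
$X$ without $x_0$ term, put
\[
\sigma_X(t)=v(t)^*X(x(t))v(t),\qquad t\ \text{real}.
\]
This extends to a real holomorphic section of a line bundle, whose degree is
$3n-2$ for (R), $3n$ for (E), and $3n_i$ on $\Gamma_i$ for (D). By
Lemma~\ref{lem:kron}(a) the $\sigma_X$ form a space of dimension $\sum(e_i+2)$.
This is at least $3n-1$, and by Lemma~\ref{lem:dich} at least $3n$ for (E) and
(D). Hence, \emph{for (R) and (E), every real section is a $\sigma_X$.} The same
count shows that \emph{for (D), every real section vanishing on $\Gamma_2$ and at
the two nonreal common points is a $\sigma_X$.} By Lemma~\ref{lem:kron}(a) we can,
and always do, choose $X$ so that $v(t)^*X(x)v(t')=0$ for distinct real $t,t'$
over the same point $x$.

\subsection{The contact set}

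Fix $A\in\E$ of order $\mu\ge2$, and let $T$ be the set of real $t\in\Gamma$ with
$x(t)\in\partial C$. The sign of $\sigma_X$ on $T$ is defined by taking
$x(t)\in C$. A \emph{gap} is a component of the complement of $T$ in the real part
of $\Gamma$ which has two distinct ends.

A branch $\lambda$ with $\lambda(\theta_0)=h(\theta_0)$ is \emph{steep} on one side
of $\theta_0$ if $h-\lambda\ge c|\theta-\theta_0|$ nearby on that side, with $c>0$.
A gap is \emph{regular} if at each of its ends two conditions hold: its branch is
steep on the side of the gap, and on either side at most one branch through that
point fails to be steep.

\begin{lem}\label{lem:reg}
A gap whose closure contains no point over a singular point of $F_A=0$ is regular.
If $T$ is finite, or if $A$ is of type (E) or (D), every gap is regular.
\end{lem}

\begin{proof}
Consider a maximal interval on which $h>\lambda_{\max}(H_A)$. By
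Lemma~\ref{lem:supply}, a branch of some $B\in\E$ exceeds $\lambda_{\max}(H_A)$
somewhere in it. By Lemma~\ref{lem:key} this branch stays above throughout the
interval, and meets the branches of $A$ transversally at its ends. So all branches
of $A$ through these ends are steep on the side of the interval. This settles
the first claim and the case of finite $T$. For (E) and (D), note in addition that
a branch lying below another one is steep, since crossings are transversal. \qed
\end{proof}

\begin{lem}\label{lem:def}
Suppose that a component of $\Gamma$ of degree $n\ge2$ has $n$ regular gaps with
disjoint closures. Then there is $B'\in\E$ of order $n$, with $F_{B'}$ coprime to
$F_A$, such that for every $x\in\partial C$ the number $m_{B'}(x)$ equals the number
of ends of these gaps lying over $x$.
\end{lem}

\begin{proof}
Let $B=A$ in cases (R) and (E), and let $B=A_i$ in case (D). Call the $2n$ ends
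\emph{chosen}. We may assume that they suffice to make $B$ tight. Indeed, a linear
functional applied to $(x_1v,x_2v)$ has degree $2n-1$ in genus zero, and $2n$ in
genus one. So they fail to suffice only in genus one, and only for one
isomorphism class of the kernel bundle. If $A$ and $A'$ had isomorphic kernel
bundles, then $v'=Gv$ for a constant $G$, which would be an intertwiner. So we
replace $A$ by $A'$ if necessary.

We construct a real section $\sigma$ which has simple zeros at the chosen points,
is positive just outside the $n$ gaps, and is positive on the rest of $T$. For the
gap $(a_i,b_i)$ there is a real meromorphic function $\phi_i$ with simple zeros at
$a_i,b_i$ and a double pole at some $t_i\in(a_i,b_i)$, positive at all real points
outside $[a_i,b_i]$. In genus zero take $(t-a_i)(t-b_i)/(t-t_i)^2$ in a suitable
coordinate. In genus one, the real points separate $\Gamma$, because they are the
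points where $x_1/x_2$ is real. So $\Gamma$ is a rectangular torus, and we take
$\wp(a_i-t_i)-\wp(t-t_i)$ with $t_i$ the midpoint.

Push a generic tangent line of the cone $\{L_B\ge0\}$ slightly outwards. This gives
a linear form $\ell$, positive on $\partial C$, with a nonreal zero $t_0$ on the
component. The line bundle containing the entries of $v$ has a meromorphic
section $\psi\ne0$ with zeros at $t_1,\dots,t_n$ and at most a simple pole at
$t_0$. In genus zero it has no other zero. In genus one it has one more, a
translate of $t_0$, which we make nonreal by varying $\ell$. Now
$\sigma=\ell|\psi|^2\prod\phi_i$ is as required. Write $\sigma=\sigma_X$.

For $\widetilde B$ near $B$ and each $x$ under a chosen point, form the Schur
complement of $L_{\widetilde B}(x)$ onto $\ker L_B(x)$, in the basis of branches.
Require that its chosen rows and columns vanish. The differentials of these
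equations are $2n$ evaluations of $\sigma_X$ and some off-diagonal entries at
crossings. They are independent by Riemann--Roch and Lemma~\ref{lem:kron}(a). The
implicit function theorem gives a smooth curve of solutions $B_\varepsilon$ with
$L_{B_\varepsilon}=L_B+\varepsilon X+O(\varepsilon^2)$.

We check that $L_{B_\varepsilon}$ is definite at all other points of $\partial C$
for small $\varepsilon>0$. Away from the chosen points this holds because $X$ is
definite on $\ker L_B$. At a small angular distance $\delta$ from one of them, the
Schur complement onto the branches through that point is
$\operatorname{diag}(h-\lambda_a)+\varepsilon G(\theta,\varepsilon)$. Here $G$ and
$\partial_\varepsilon G$ are Lipschitz in $\theta$, the diagonal of $G(\theta,0)$
is $\sigma$ up to positive factors, and the chosen rows and columns of $G$ vanish
at $\delta=0$. Hence a diagonal entry is at least
\begin{itemize}
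\item $c\varepsilon$ for a branch which is not chosen,
\item $c\delta$ for a steep chosen branch,
\item $c\varepsilon\delta$ for the at most one remaining branch.
\end{itemize}
An off-diagonal entry is $O(\varepsilon\delta)$ if one of its indices is chosen,
and $O(\varepsilon\delta+\varepsilon^2)$ otherwise. So after scaling the diagonal to
one, the matrix is close to $I$. At $\delta=0$ the same estimates give the stated
kernel dimension.

Thus $B'=B_\varepsilon$ is admissible, and it is tight by continuity. The
polynomial $F_{B'}$ is close to $F_B$, hence irreducible, and it differs from $F_B$
because $\sigma\ne0$. So it is coprime to $F_A$. \qed
\end{proof}

\begin{lem}\label{lem:arc}
Let $\mu\ge3$. Every component of $\Gamma$ has degree at least two and contains an
arc of $T$. In cases (E) and (D) the following also holds.
\begin{enumerate}
\item[(a)] A component of degree $n$ contains fewer than $3n$ boundary points of
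$T$, and at most $3n-3$ in case (D).
\item[(b)] If $B\in\Eb$ has order $\mu$ and $F_B$ is close enough to $F_A$, then
$F_B=F_A$.
\end{enumerate}
\end{lem}

\begin{proof}
The hypothesis of Lemma~\ref{lem:def} cannot hold. Otherwise \eqref{eq:key} would
give
\[
n\mu=\chi(A,B')\le2n+\sum_{t\ \mathrm{real}}\bigl(m_A(x(t))-1\bigr),
\]
with the sum over that component. This contradicts \eqref{eq:cross} for (E) and
(D). For (R) the sum is at most $(\mu-1)(\mu-2)$, which forces $\mu\le2$.

In case (R), tightness gives $|T|\ge2\mu$. If $T$ had no arc, then
Lemma~\ref{lem:reg} would provide $\mu$ regular gaps with disjoint closures,
whether $T$ is finite or infinite.

In the other cases, the points of $T$ give elements spanning the
$3\mu$-dimensional space $Z_0$ of the pair $(A,A')$. In case (D), those from
$\Gamma_i$ are values of a polynomial of degree $3n_i$. So in both cases a
component of degree $n$ contains at least $3n-1$ points of $T$. A component of
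degree one would therefore be a line $L_z=0$ with $z\in W(A)$ tight. By
\eqref{eq:tight}, $z$ would be a direct summand of $A$. Hence $n\ge2$.

All gaps are regular, so on each component at most $n-1$ have disjoint closures.
In particular there are finitely many. A chain of adjacent gaps with $j\ge2$ ends
contains $\lfloor j/2\rfloor\ge j/3$ gaps with disjoint closures. The real part of a
component consists of two circles for (E) and one for (D). Without an arc, the
component would thus contain at most $2n<3n-1$ points of $T$. The same count
gives (a), allowing in case (E) for a circle which meets $T$ in one point.

For (b) we may assume $B\in\E$ and $B\not\simeq A$. At the finitely many vertices on
$F_A=0$ we have $m_B\le m_A$. Let $b$ be the number of boundary points of $T$ on
the components not shared with $B$. These components have total degree $\mu-d$. By
\eqref{eq:key} and \eqref{eq:cross},
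\[
\mu^2-3d=\chi(A,B)\le\mu^2-3\mu+b .
\]
So $b\ge3(\mu-d)$, and (a) forces $d=\mu$. \qed
\end{proof}

The next lemma tests $K$ with inscribed ellipses, as is done for direct sums of
$2\times2$ matrices in \cite[Theorem 3.9]{LP}. A point of $\partial C$ is
\emph{ordinary} if it is a nonsingular point of $F_A=0$ lying under an interior
point of $T$. For ordinary $s$, let $\ell_s\ge0$ be a linear form defining the
tangent to $C$ at $s$.

\begin{lem}\label{lem:ell}
Let $A$ be of type (R) or (E), and let $T$ contain an arc.
\begin{enumerate}
\item[(a)] If $B\in\Eb$ has a contact at an ordinary point, then $F_B=F_A$.
\item[(b)] $K$ is the convex hull of $W(A)$ and the corners of $K$. The ends $a,b$ of
any edge satisfy $m_A(a)+m_A(b)=\mu$.
\item[(c)] Let $\mu\ge4$, let $s\ne t$ be ordinary, and let the real linear form
$\gamma$ define the line through them. Then $\ell_s\ell_t/\gamma^2$ attains its
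infimum on $\partial C\setminus\{s,t\}$. Every minimizer $x$ has $m_A(x)\ge\mu-1$ in
case (R), and $m_A(x)\ge\mu-2$ in case (E).
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $B_k\to B$ with $B_k\in\E$. If $F_A$ does not divide $F_B$, then by Hurwitz's
theorem $F_{B_k}$ has isolated zeros on $\Gamma$ converging to the ordinary point.
There are no vertices near that point, which contradicts Lemma~\ref{lem:key}.
So $F_A$ divides $F_B$, and $B$ has order at most $\mu$.

(b) In a compact section of $C$, let $x$ be the farthest point from some point of
the plane. Then some linear form $\ell$ vanishes at $x$ and grows at least
quadratically on the section. So does $\ell_s$ at an ordinary point $s\ne x$ of
nonzero curvature. If $\gamma$ defines the line through $x$ and $s$, the pencil
$\left[\begin{smallmatrix}\ell&\varepsilon\gamma\\
\varepsilon\gamma&\ell_s\end{smallmatrix}\right]$ is positive for small
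$\varepsilon>0$. In its decomposition by Lemma~\ref{lem:supply}, some $V_j$ has two
nonzero columns. Then $B_j$ has contacts at both $x$ and $s$, and (a) gives
$F_A(x)=0$. The closure of the set of such $x$ contains all extreme points. So the
part of $\partial C$ off the curve $F_A=0$ lies in edges, which is the first claim.
The second is \eqref{eq:key} with $B$ a corner.

(c) Every $B$ with $F_B=F_A$ is irreducible, and is tight by analytic continuation
from the arc. So it has the same type as $A$. Restricting $L_B$ to suitably scaled
kernel vectors $v_s,v_t$ gives
\[
M_\lambda=\begin{bmatrix}\ell_s&\lambda\gamma\\ \lambda\gamma&\ell_t\end{bmatrix},
\qquad\lambda=\lambda(B)\ge0 .
\]
By compactness, choose $B$ maximizing $\lambda(B)$. If $\kappa$ is the infimum in
(c), then $M_\lambda$ is positive exactly when $\lambda^2\le\kappa$. Decompose
$M_{\sqrt\kappa}$ by Lemma~\ref{lem:supply}. By (a), only terms with $F_{B_j}=F_A$
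contribute off the diagonal. The Cauchy--Schwarz inequality then gives
$\sqrt\kappa\le\lambda(B)$, so $\lambda(B)^2=\kappa$.

Any $\mu$ values of the kernel vector in case (R), and any $\mu-1$ in case (E), are
independent, also when repeated points are interpreted as derivatives. In
particular the kernel vector leaves $\mathrm{span}\{v_s,v_t\}$ to first order at
$s$ and at $t$. Hence $\det M_{\lambda(B)}=\ell_s\ell_t-\kappa\gamma^2\ge c\gamma^2$
on $\partial C$ near these points, and the infimum is attained. At a minimizer $x$,
the space $\ker L_B(x)$ meets $\mathrm{span}\{v_s,v_t\}$ nontrivially. So $m_A(x)+2$
values of the kernel vector are dependent. \qed
\end{proof}

\subsection{The shape of $K$}

\begin{lem}\label{lem:excl}
Type (D) does not occur, and type (E) occurs only for $\mu=3$.
\end{lem}

\begin{proof}
\emph{Type (E), $\mu\ge4$, no edges.} Now $K=W(A)$, and the vertices are the real
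singular points. By \eqref{eq:cross} their multiplicities satisfy
$\sum m(m-1)=\mu(\mu-3)$, so $m\le\mu-2$. Take ordinary $s,t$ at distance $\eta\to0$
from a vertex $q$, on opposite sides of it. For normalized forms,
$\ell_s\ell_t/\gamma^2$ is $O(\eta^2)$ at $q$ and stays away from zero at the other
vertices. By Lemma~\ref{lem:ell}(c), $m_A(q)=\mu-2$. So there are $\mu/(\mu-2)$
vertices, which means that $\mu=4$ and there are two.

Move $s$ and $t$ along the two arcs from one vertex to the other. At some moment
both vertices are minimizers. Then $M_{\sqrt\kappa}$ is congruent to $L_B$ for an
irreducible $2\times2$ matrix $B$ with four contact points. Such a matrix is tight.
Its contact at $s$ contradicts Lemma~\ref{lem:ell}(a).

For the other two cases we use the following limit. Let $\sigma=\sigma_X\ge0$ on
$T$. Apply Lemmas~\ref{lem:pert} and \ref{lem:supply} to $L_A+\varepsilon X$, and
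divide by $\varepsilon$. This gives $B_j\in\Eb$ and $V_j$, depending on
$\varepsilon$, with
\begin{equation}\label{eq:lim}
\sigma(t)=\lim_{\varepsilon\to0}\sum_j(V_jv)^*L_{B_j}(x(t))(V_jv),\qquad t\in T .
\end{equation}
By \eqref{eq:tight} the pencils $D_j=L_{B_j}V_j-V_jL_A$ are bounded. Pass to limits
$B_j^0$ and $D_j^0$. Since $D_jv=L_{B_j}V_jv$, the vector $D_j^0v$ vanishes at every
zero of $\sigma$ in $T$. \emph{If $F_{B_j^0}=F_A$ and $D_j^0=0$, the $j$th term of
\eqref{eq:lim} tends to zero.} Indeed, it equals $(D_jv)^*L_{B_j}^\dagger(D_jv)$,
and by Lemma~\ref{lem:arc}(b) the eigenvalues of $L_{B_j}(x(t))$ are eventually
constant.

\emph{Type (E), $\mu\ge4$, with an edge.} Let $\ell\ge0$ define the edge. Its ends
$a,b$ have multiplicities at least two, with sum $\mu$. Choose distinct
$s_1,\dots,s_{\mu-1}\in T$ over ordinary points. Let $u\ne0$ be orthogonal to all
$v(s_i)$; it is unique up to a scalar. The section $u^*v$ has one further zero
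$t_0$. There is a nonconstant real meromorphic function $\phi$ with polar divisor
$t_0+\bar t_0$. On the real points it is bounded from at least one side, so we can
take $\phi\ge0$. Put $\sigma=\phi\,\ell\,|u^*v|^2$.

The entries of $D_j^0v$ have degree $2\mu$. They vanish at the $s_i$ and at the $\mu$
points over $a$ and $b$. By Riemann--Roch, $D_j^0v=w_j\,\ell\,u^*v$ for a constant
vector $w_j$. If $F_{B_j^0}=F_A$, then eventually $F_{B_j}=F_A$, and $D_jv$ is
orthogonal to $\ker L_{B_j}$. In the limit, $w_j$ is orthogonal to the kernel vectors
of $B_j^0$ along an arc. So $w_j=0$, and this term tends to zero.

If $F_{B_j^0}\ne F_A$, then $L_{B_j^0}$ is definite at all ordinary points, by
Lemma~\ref{lem:ell}(a). So $V_j$ is bounded, and any limit of it annihilates the
$v(s_i)$ and has the form $wu^*$. Therefore $\sigma=\ell'|u^*v|^2$ for a linear
form $\ell'$. Over each of $a$ and $b$ there is a point where $\sigma=0$ and
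$u^*v\ne0$. Hence $\ell'$ is a multiple of $\ell$ and $\phi$ is constant, a
contradiction.

\emph{Type (D).} Let $n=n_1$, and let $T\cap\Gamma_1$ have $\alpha$ maximal arcs and $b$
boundary points. These arcs end over vertices and do not cover $\partial C$, since
$\Gamma_2$ also has an arc. So at least $\alpha+1$ vertices lie on $f_1=0$. Their
multiplicities on this curve satisfy $\sum m(m-1)=(n-1)(n-2)$ and $m\le n-1$.
Hence $\sum(m-1)\ge n-2$, and $b\ge\sum m\ge\alpha+n-1$.

We take $\sigma=0$ on $\Gamma_2$. On $\Gamma_1$ we may then place $3n-2$ zeros freely.
In each of the $\alpha$ closed intervals between consecutive arcs, put simple zeros
at all boundary points of $T$, or at all except the first. Make the choice so
that $\sigma$ is nonnegative on both adjacent arcs. This uses $b_1$ zeros, with
$n-1\le b-\alpha\le b_1\le3n-3$. Going once around the circle shows that
$b_1\equiv3n-2\pmod 2$, so $b_1\ge n$. Place the remaining zeros as distinct double
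zeros inside an arc. Then $\sigma\ge0$ on $T$, and it has
$(3n-2+b_1)/2\ge2n-1$ distinct zeros in $T\cap\Gamma_1$.

Now $D_j^0v$ vanishes on $\Gamma_2$, hence also at the two nonreal common points on
$\Gamma_1$. There it has degree $2n$ and at least $2n+1$ zeros. So $D_j^0=0$ for all
$j$. If $B_j^0\simeq A$, the $j$th term of \eqref{eq:lim} tends to zero. Otherwise
there is no intertwiner and $V_j\to0$. Thus $\sigma=0$ on $T$, a contradiction.
\qed
\end{proof}

We can now collect the results.

\begin{thm}\label{thm:main}
Let $K\subset\CC$ be compact and convex, with nonempty interior. Then
$\nu(K)<\infty$ if and only if at least one of the following conditions holds:
\begin{enumerate}
\item $K=W(A)$ for a matrix $A$ such that $\mathrm{span}\{I,A,A^*\}$ contains a
Hermitian matrix of rank one;
\item $K=W(A)$ for some $A\in\CC^{3\times3}$;
\item $\partial K$ consists of arcs (possibly none) of an ellipse contained in $K$
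and of at most four segments, each touching this ellipse.
\end{enumerate}
Triangles have $\nu=1$ and quadrilaterals have $\nu=2$. For every other set in the
list, the curved part of $\partial K$ lies on one irreducible algebraic curve, and
$\nu(K)$ is the class of this curve, that is, the degree of its dual.
\end{thm}

\begin{proof}
The conditions are sufficient by \cite{LP} and Lemma~\ref{lem:suf}. Conversely, let
$\mu=\nu(K)<\infty$, and let $A\in\E$ have order $\mu$.

Let $\mu\ge3$. By Lemmas~\ref{lem:arc} and \ref{lem:excl}, Lemma~\ref{lem:ell}
applies. In case (E) the curve is a smooth cubic. By Lemma~\ref{lem:ell}(b) there
are no edges, so $K=W(A)$ and condition 2 holds. In case (R) there is a real
point $p$ with $m_A(p)=\mu-1$. For $\mu\ge4$ this is Lemma~\ref{lem:ell}(c), and for
$\mu=3$ it is the singular point of the rational cubic. By the genus formula, $p$ is
the only singular point. So every edge ends at $p$, and $K$ has at most two
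corners. The direct sum $\widehat A$ of $A$ and these corners has $W(\widehat A)=K$,
and $L_{\widehat A}(p)$ has rank one. This is condition 1.

Let $\mu=2$. Then $F_A=0$ is a smooth conic and all gaps are regular. Suppose first
that $T$ contains an arc. By Lemma~\ref{lem:ell}(b), each gap corresponds to an
edge. If no two gaps have disjoint closures, $T$ has at most three boundary
points. Otherwise, Lemma~\ref{lem:def} gives $B'\in\E$ of order two with exactly four
contact points. By Lemma~\ref{lem:key} for $B'$, the ends of all edges are among
them. In either case condition 3 holds, with the ellipse $\partial W(A)$.

Suppose next that no member of $\E$ of order two has an arc of contact. Since
$|T|\ge4$, Lemma~\ref{lem:def} again gives such a $B'$. Its four contact points are
vertices. By Lemma~\ref{lem:key}, each edge joins two of them, and the conic of
every $2\times2$ member of $\Eb$ passes through all four. Consider an open arc of
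$\partial C$ between two consecutive ones which is not an edge. By
Lemma~\ref{lem:supply}, each of its points is a contact point of one of these
conics, necessarily a nondegenerate one. Distinct conics do not meet over this
range of angles, so only one of them can touch the arc. It then contains the whole
arc, contrary to our assumption. Hence $K$ is a quadrilateral circumscribed about
$W(B')$, and condition 3 holds.

Finally let $\mu=1$. Then $K$ is the closed convex hull of its corners, and by
\eqref{eq:key} any two edges meet at a vertex. So $K$ is a triangle, and
condition 2 holds. In all cases with a curved part, that part is dual to the
irreducible curve $F_A=0$ of degree $\mu$. This gives the stated values of $\nu$.
\qed
\end{proof}

\section{Consequences for strictly convex sets}\label{sec:cons}

For sets without flat portions the classification is particularly short.

\begin{cor}\label{cor:strict}
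Let $K$ be compact and strictly convex, with nonempty interior. Then $\nu(K)=2$ if
$K$ is an elliptical disk, $\nu(K)=3$ if $K$ is any other field of values of a
$3\times3$ matrix, and $\nu(K)=\infty$ otherwise. In the first two cases every
admissible matrix is a compression of a direct sum of matrices of order $\nu(K)$
whose fields of values equal $K$.
\end{cor}

\begin{proof}
There are no vertices. If $\nu(K)<\infty$, Lemma~\ref{lem:key} shows that there are
no edges. A real point of multiplicity $\mu-1\ge2$ on the irreducible curve $F_A=0$
would give a semidefinite matrix $L_A(p)$ of rank one, and so a flat portion of
$\partial W(A)$, since $A$ is irreducible. The proof of Theorem~\ref{thm:main} thus
leaves only smooth conics and smooth cubics. By Lemma~\ref{lem:key} all members of
$\E$ have the same Kippenhahn polynomial, and Lemma~\ref{lem:supply} gives the last
claim. \qed
\end{proof}

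For the unit disk, the blocks in Corollary~\ref{cor:strict} are all unitarily
similar to the half-radial matrix $2J$.

\begin{exam}
If $F_A$ defines a smooth curve, as it does for a generic $n\times n$ matrix with
$n\ge2$, then $W(A)$ is strictly convex and its boundary has class $n$. So
$\nu(W(A))$ equals $2$ for $n=2$, equals $3$ for $n=3$, and is infinite for every
$n\ge4$.
\end{exam}

\begin{exam}
A natural way to impose $r(B)\le1$ and $0\notin W(B)$, as suggested in \cite{HT}, is
to take $K=\{z:|z|\le1,\ \re z\ge a\}$ with $0<a<1$. A finite $\nu(K)$ would equal
two, and the proof of Theorem~\ref{thm:main} would give condition 3. But the
segment is not tangent to the circle, so $\nu(K)=\infty$. In contrast, the convex
hull of the unit disk and the points $\pm2$ has $\nu=2$.
\end{exam}

\section{Conclusions}\label{sec:concl}

We have found all compact convex sets with nonempty interior for which matrices of
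bounded order can take over the role that $2J$ plays for the disk. For these sets
the maximum of each norm \eqref{eq:norm} can be computed in order $\nu(K)$. For
every other such set and every $N$, some admissible matrix is not a compression of
a direct sum of admissible $N\times N$ matrices. Our proof of this fact is
qualitative. It leaves open by how much $K$ has to be enlarged, as a function of
$N$, to make blocks of order $N$ sufficient.

\end{document}
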